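\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumitem}
\newcommand{\ourscheme}{LineAgg}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Byzantine-Resilient Secure Aggregation for Federated Learning Without a Collusion Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning has to withstand malicious users while hiding the model updates from both the federator and the other users. With $b$ Byzantine users, $t$ colluding users and $p$ dropouts, the information-theoretically private scheme ByITFL needs $n\ge 2b+(k+2)(m+t-1)+p+1$ users, where $k$ is the degree of a polynomial approximating ReLU and $m$ is a packing parameter. We remove the middle term. Our scheme \ourscheme\ needs only $n\ge 2b+p+1$ users, is perfectly private against user coalitions of every size, uses no trusted setup, and evaluates any aggregation rule exactly. Its failure probability and its leakage to the federator are at most $2^{-\kappa}$ under arbitrary Byzantine behavior, at a cost polynomial in $\kappa$. Both are zero under update poisoning and dropouts. For FLTrust we prove that the threshold is optimal, and that $2^{-\kappa}$ cannot be replaced by zero unless the threshold grows with $t$.
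\end{abstract}

\section{Introduction}
In federated learning (FL) \cite{mcmahan}, a federator trains a model by repeatedly aggregating updates that users compute on their own data. An update can reveal the data behind it \cite{zhu}, so secure aggregation \cite{bonawitz} shows the federator only the aggregate. Byzantine users can ruin a plain average \cite{blanchard}, so robust rules such as FLTrust \cite{fltrust} weight each update by a trust score (TS). Meeting both needs means evaluating a nonlinear rule on hidden data while some participants cheat.

BREA \cite{brea} and ByzSecAgg \cite{byzsecagg} do so with computational privacy, and they disclose pairwise distances. Xia, Hofmeister, Egger and Bitar \cite{byitfl} introduced ByITFL to obtain information-theoretic (IT) privacy. Their main theorem asserts privacy against $t$ colluding users, and separately against the federator, provided that
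\begin{equation}\label{eq:old}
n\ge 2b+(k+2)(m+t-1)+p+1 .
\end{equation}
Here $b$ users are Byzantine, $p$ drop out, updates are cut into $m$ parts, and ReLU is replaced by a polynomial of degree $k$. LoByITFL \cite{lobyitfl} lowers the threshold to $b+t+p+1$, but needs a trusted third party and has a small failure probability. The extended version \cite{journal} also lets the federator join the colluding users. We keep the model of \cite{byitfl}, in which it does not.

Even in that model, general multiparty computation suggests that $t$ must enter the threshold. Byzantine users can put what they know into their messages to the federator. The usual treatment, as in the friends-and-foes model \cite{faf}, gives their entire view to the curious party. If $n\le 2b+t+p$, the parties left after the dropouts then split into two sets that must both be kept ignorant: the federator with $b$ users, and $b+t$ other users. This rules out IT protocols for general functions \cite{hirtmaurer}. Helper-assisted protocols such as Asterisk \cite{asterisk} tolerate $n-1$ corrupt parties, but their adversary corrupts either the parties or the helper. That definition promises no privacy from the helper while parties cheat.

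We propose \ourscheme, which is private against both at once, for every $t$, as soon as
\begin{equation}\label{eq:new}
n\ge 2b+p+1 .
\end{equation}
For example, with $n=40$, $b=10$, $p=3$, $k=6$ and $m=1$, condition \eqref{eq:old} allows $t=2$, whereas \eqref{eq:new} allows $t=39$. We also show that FLTrust admits no scheme at $n=2b+p$, even if a small constant error is tolerated. Table~\ref{tab} compares the thresholds.

The idea is to let the federator and the Byzantine users jointly know everything, but to keep the latter from passing it on. The federator deals shares of random lines. The users mask their data with the values of these lines at a point that they choose among themselves. We arrange that whatever the federator receives, apart from the aggregate, has a short description, however the Byzantine users behave. The point is much longer than this description, and so the masks remain effective.

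The price is a statistical error $2^{-\kappa}$ when users deviate from the protocol, and a communication cost that is polynomial but higher than that of ByITFL. We prove that a nonzero error is unavoidable for any threshold free of $t$.

Several tools come from earlier work. Multiplication follows Beaver \cite{beaver}. The broadcast uses dispute control \cite{dispute,liang}, and the check of the shares adapts information checking \cite{rb} and dealer-assisted verification \cite{bgin}. Ciphertexts that resist short leakage to a holder of the key appear in \cite{dziembowski,gwz}. The closest use of bounded leakage in computation is that of Goyal et al.\ \cite{gimss}, where two servers compute on an encoded input in the presence of passive viruses. There the bound on the leakage is assumed, while our protocol enforces it against active attackers. Our converse combines the split-brain attack \cite{acos} with the classical obstruction to computing OR privately \cite{ck}.

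\begin{table}[t]
\caption{Number of users required. Smaller is better.}\label{tab}
\centering\footnotesize
\begin{tabular}{l|c|c|c}
 & Users ($m=1$) & Setup & Scores\\\hline
ByITFL \cite{byitfl} & $2b+(k+2)t+p+1$ & none & polynomial\\
LoByITFL \cite{lobyitfl} & $b+t+p+1$ & trusted & polynomial\\
\ourscheme & $2b+p+1$ & none & arbitrary
\end{tabular}
\end{table}

\section{System Model and Preliminaries}
We write $[n]=\{1,\dots,n\}$, $x_{\cS}=(x_i)_{i\in\cS}$, $I(\cdot\,;\cdot)$ for mutual information and $\Delta$ for total variation distance. Logarithms are binary. A \emph{line} is a polynomial of degree at most one.

\subsection{System Model}
As in \cite{byitfl}, we study one training iteration with $n$ users and an honest-but-curious federator. The global model and the federator's quantized update $\bar{\mathbf g}_0$ are public, and we regard them as fixed. User $i$ holds its quantized update, written as a string $x_i\in\{0,1\}^e$. The federator should obtain $y=f(x_1,\dots,x_n)\in\{0,1\}^\ell$, where an absent user's input counts as the zero string. The rule $f$ is given by a Boolean circuit with at most $S$ binary gates, where $S\ge n(e+\ell)$.

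Communication is synchronous, over private authenticated channels between all pairs of parties. There is no broadcast channel and no prior correlated randomness. The protocol schedules the messages that the federator receives and fixes their alphabets. A Byzantine user may fill each of its slots with any symbol or leave it empty. It has no unlimited side channel to the federator, since that would be collusion with the federator.

\subsection{Threat Model and Defense Goals}
A computationally unbounded adversary fixes sets $\cB,\cT,\cP\subseteq[n]$ of at most $b$ Byzantine, $t$ colluding and $p$ dropout users. The sets may overlap. It sees the inputs and messages of $\cB\cup\cT$, and their coins as they are drawn. It chooses the messages of $\cB$, possibly after seeing what $\cB\cup\cT$ receives in the same round. It also decides whether and when each user in $\cP$ falls permanently silent, and which messages of that user's last round arrive. Put $\cH=[n]\setminus(\cB\cup\cT)$. Let $V$ denote the federator's view, that is, its coins and all messages it receives.

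\begin{definition}\label{def}
A scheme is \emph{$\delta$-secure} if the following hold for every adversary and every $x_{\cB\cup\cT}$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The distribution of the adversary's view does not depend on $x_\cH$.
\item There are a random variable $Z$ and a function $\Phi$, neither depending on $x_\cH$, such that for all $x_\cH$,
\[
\Delta\big((V,y),\,(\Phi(Z,y^*),y^*)\big)\le\delta,\qquad y^*=f(\tilde x).
\]
Here $Z$ specifies a set $\cA\supseteq[n]\setminus(\cB\cup\cP)$ and replacement inputs $\tilde x_\cB$. For $i\notin\cB$ we put $\tilde x_i=x_i$ if $i\in\cA$, and $\tilde x_i=0$ otherwise.
\end{enumerate}
\end{definition}

Condition (a) is the zero-mutual-information constraint of \cite{byitfl} for colluding users, applied to the larger coalition $\cB\cup\cT$. Condition (b) gives both resilience and privacy against the federator. Up to error $\delta$, the federator obtains an aggregate containing all fault-free users and learns nothing further about $x_\cH$. Resilience extends to attackers who know all datasets, because those can be built into the strategy. The exact constraint of \cite{byitfl} for the federator follows from
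\begin{equation}\label{eq:mi}
I(x_{[n]};V\mid y)=0\quad\text{for every input distribution.}
\end{equation}

\section{\ourscheme}\label{sec:scheme}
The scheme works over a prime field $\F=\F_Q$, with $Q$ chosen in \eqref{eq:Q}. Random choices are uniform and independent unless stated otherwise. It has five components:
\begin{enumerate}[label=\Alph*.]
\item The rule, with its norm test, is written as a \textbf{circuit}.
\item Users \textbf{broadcast among themselves}, and the federator settles disputes.
\item Users \textbf{share encrypted updates} and then choose a point $\zeta$.
\item Users \textbf{evaluate the circuit} under masks $\lambda(\zeta)$ and check each other.
\item The federator \textbf{collects the aggregate} bit by bit.
\end{enumerate}

\subsection{The Aggregation Circuit}
Our main example is FLTrust with the quantization of \cite{byitfl}. An input encodes a vector $\bm x\in\{-q,\dots,q\}^d$. For an integer-valued function $h$ and a tolerance $0<\varepsilon<1$, let $\TS(\bm x)=h(\ip{\bar{\mathbf g}_0}{\bm x})$ if $|\,\|\bm x\|^2-q^2|<\varepsilon q^2$. All other strings have score zero, including the zero string, which encodes the zero vector. The rule is
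\begin{equation}\label{eq:fltrust}
f=\frac{\sum_i\TS(\bm x_i)\,\bm x_i}{\sum_i\TS(\bm x_i)},
\end{equation}
written as reduced fractions, or $\bot$ if the denominator vanishes. For the exact ReLU, schoolbook integer arithmetic gives $S=nd\,\mathrm{polylog}(ndq)$. The norm test is part of $f$, so the individual norms, which ByITFL opens, are not disclosed.

For any $f$, we pass to an arithmetic circuit over $\F$. We first raise every input symbol to the power $Q-1$, which fixes $0$ and $1$ and turns any other symbol into a bit. Each Boolean gate then takes at most one multiplication, for a total of $O(S\log Q)$.

\subsection{Broadcast Among the Users}\label{sub:bc}
The federator maintains a graph $G$ on the \emph{active} users, initially the complete graph on $[n]$. After every round of the steps below, it holds a roll call in which each active user sends a fixed symbol. A user who leaves any slot to the federator empty or malformed is removed and gets no further slots. Whenever a user or an edge is deleted, the federator repeatedly removes users with fewer than $b$ neighbors, and then announces the changes.

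A user broadcasts a symbol of $\F$ as follows. Missing or malformed symbols between users are read as $0$.
\begin{enumerate}[leftmargin=*]
\item The symbol is passed down a canonical breadth-first tree of $G$ rooted at the sender.
\item Neighbors in $G$ exchange the symbols they hold.
\item The federator polls the users in turn until one complains. User $i$ complains if a neighbor $j$ sent a symbol different from its own, and it names $j$ and a bit position where they differ. If nobody complains, the broadcast is complete.
\item After a complaint, the users on the tree paths from the sender to $i$ and to $j$ tell the federator their bit in that position. If the two ends of an edge on these paths disagree, it deletes the first such edge. Otherwise it deletes $\{i,j\}$.
\end{enumerate}
If $G$ changes, the broadcast starts again, unless its sender was removed.

\subsection{Sharing of the Model Updates}
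The federator sends user $i$ a \emph{key}: a random Toeplitz matrix $M_i\in\F^{e\times(\ell+1)}$ and a random vector $\bm r_i\in\F^e$. The user draws a \emph{seed} $\bm u_i\in\F^{\ell+1}$ and broadcasts $\bm u_i$ and
\begin{equation}\label{eq:enc}
\bm z_i=x_i+M_i\bm u_i+\bm r_i .
\end{equation}
For a Byzantine user, \eqref{eq:enc} defines its effective input, which the circuit turns into bits. Inputs are never shared again.

Afterwards, each active user $j$ draws and broadcasts a symbol $U_j$. We put $U_j=0$ if this broadcast is not completed. The federator then announces a random $\bm\theta\in\F^n$, and the users set $\zeta=\ip{\bm\theta}{\bm U}$.

\subsection{Secure Computation by the Users}
The computation proceeds in \emph{attempts}. If a user is removed during an attempt, the attempt is abandoned and a new one begins. The new attempt keeps the keys and $\zeta$ and draws everything else afresh.

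\textit{Dealing:} Let $\cA$ be the active set. The federator draws two lines $\lambda,\lambda'$ for each multiplication gate and one line for each output wire. It forms a vector $\bm K$ that lists the constant $1$, the keys of the users in $\cA$ (zeros for the others), the coefficients of all lines, and the coefficients of each gate's product $\lambda\lambda'$. It sends each $j\in\cA$ a random additive share $\bm R_j$, with $\sum_{j\in\cA}\bm R_j=\bm K$, and a random vector $\bm R_j'$ of the same length.

\textit{Evaluation:} Each wire is represented by a \emph{form}, which is a vector $\bm c$ known to the users. Its \emph{true value} is $\ip{\bm c}{\bm K}$. By \eqref{eq:enc}, the users know forms for the inputs of $\cA$, and they use the zero form for the other inputs. Since they know $\zeta$, they also know forms for $\lambda(\zeta)$, $\lambda'(\zeta)$ and $(\lambda\lambda')(\zeta)$. To \emph{open} $\bm c$, each $j\in\cA$ broadcasts $\ip{\bm c}{\bm R_j}$, and everyone adds the results.

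Gates are processed in topological order. Linear gates act directly on the forms. To multiply wires $v$ and $v'$, the users open $\alpha=v+\lambda(\zeta)$ and $\alpha'=v'+\lambda'(\zeta)$, and take the form of
\[
\alpha\alpha'-\alpha\lambda'(\zeta)-\alpha'\lambda(\zeta)+(\lambda\lambda')(\zeta)=vv'.
\]
Last, for each output wire $v$ with line $\lambda$, they open $v+\lambda(\zeta)$.

\textit{Verification:} Let $\bm c_\nu$ be the $\nu$-th form opened, and let $s_{j,\nu}$ be the share that $j$ broadcast for it. The federator announces random scalars $\mu_\nu$. With $\bm c=\sum_\nu\mu_\nu\bm c_\nu$, each $j$ broadcasts $s_j'=\ip{\bm c}{\bm R_j'}$. The federator then announces a random $\gamma\in\F$ and all vectors $\bm E_j=\gamma\bm R_j+\bm R_j'$. Every user tests
\begin{equation}\label{eq:check}
\gamma\sum_\nu\mu_\nu s_{j,\nu}+s_j'=\ip{\bm c}{\bm E_j},\qquad j\in\cA,
\end{equation}
and sends the federator a vote naming the first $j$ that fails, or nobody. The federator removes any user named by the majority, and all users who voted otherwise. If no user has been removed, the attempt is \emph{successful}.

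\subsection{Secure Aggregation}
After the successful attempt, the federator announces the vector $\bm\rho\in\F^\ell$ of slopes of that attempt's output lines. The users subtract $\zeta\bm\rho$ from the opened outputs and report the result, one bit per round. The federator takes the majority on each bit and immediately removes dissenters. Removals no longer cause a restart. Subtracting the constant terms of the output lines gives $y$.

\section{Theoretical Analysis}
We first establish the guarantees of \ourscheme\ and its cost, and then show that its threshold is optimal.

\begin{thm}\label{thm:main}
Let $n\ge 2b+p+1$ and $\kappa\ge1$. For every rule $f$, \ourscheme\ is $2^{-\kappa}$-secure for all $t\le n-1$ simultaneously. If the Byzantine users deviate only in their choice of inputs, then for every fixed dropout pattern the output is always correct and \eqref{eq:mi} holds.
\end{thm}

The proof uses three lemmas. The first one limits what can reach the federator.

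\begin{lem}\label{lem:bc}
Assume \eqref{eq:new}. A non-Byzantine user is removed only after dropping out, and $G$ has diameter at most three. After a completed broadcast, all active non-Byzantine users hold the same symbol, and it is the sender's symbol if the sender is not Byzantine. There are at most $n^2$ complaints and at most $b+p+1\le n$ attempts.
\end{lem}
\begin{proof}
We show by induction that the active non-Byzantine users form a clique containing $[n]\setminus(\cB\cup\cP)$. Such a clique has at least $b+1$ members, so none of them is removed for low degree. An active Byzantine user has at least $b$ neighbors, so one of them lies in the clique. This bounds the diameter.

If nobody misses a roll call, every active non-Byzantine user carried out the preceding round in full. Hence a tree edge with two non-Byzantine ends yields equal answers in step 4. If all answers agree, then $i$ and $j$ reported the same bit, which contradicts the complaint unless one of them is Byzantine. So every edge deleted in step 4 has a Byzantine end. The clique also forms the majority in every vote and report, and its members satisfy \eqref{eq:check}, provided that broadcasts are correct. They are: without a complaint, all members of the clique hold the same symbol, and a non-Byzantine sender is one of them. This completes the induction.

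Each complaint is followed by the deletion of one of at most $bn$ edges or by a removal, and $bn+n\le n^2$. Each abandoned attempt removes a member of $\cB\cup\cP$.
\end{proof}

Define the \emph{signal} $\sigma$ as the list of the following events, each recorded with its round, sender and content:
\begin{itemize}[leftmargin=*]
\item complaints and the answers in step 4;
\item votes on \eqref{eq:check};
\item empty or malformed slots and dissenting output bits.
\end{itemize}
The two tree paths contain at most seven users, so these classes have at most $8n^2$, $n^2$ and $n$ entries. Every other message to the federator is a roll-call symbol, a ``no complaint'', or a bit of the majority's final report. Thus $\sigma$ and that report determine everything the federator receives, and $\sigma$ determines the active sets.

Let $\Gamma$ exceed the number of possible triples (round, sender, content). Then $\sigma$ takes fewer than $N=\Gamma^{10n^2}+1$ values. We choose
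\begin{equation}\label{eq:Q}
Q\ge 16\,n^4\,4^{\kappa}N .
\end{equation}
Although $\Gamma$ depends on $\log Q$, such a prime exists by Proposition~\ref{prop:cost}. The second lemma, a second-moment bound in the manner of the leftover hash lemma \cite{hill}, shows why a short signal is harmless.

\begin{lem}\label{lem:mask}
Let $\xi$ be uniform on a finite set $\Xi$, and let $\Lambda$ be independent of $\xi$. Suppose that $O(\xi_0,\Lambda)$ is uniform on a finite set $\Omega$ for every fixed $\xi_0$, and that $O(\xi_0,\Lambda)$ and $O(\xi_1,\Lambda)$ are independent for all but a fraction $\epsilon$ of the pairs $(\xi_0,\xi_1)\in\Xi^2$. Let $O'$ be uniform on $\Omega$ and independent of $(\xi,\Lambda)$. For every function $\psi$ with at most $N'$ values,
\[
\Delta\big((\Lambda,\psi(\xi,O(\xi,\Lambda))),\,(\Lambda,\psi(\xi,O'))\big)\le\tfrac12\sqrt{N'\epsilon}.
\]
\end{lem}
\begin{proof}
Let $X_{\xi_0,v}$ be the indicator of $\psi(\xi_0,O(\xi_0,\Lambda))=v$, and let $Y_v=|\Xi|^{-1}\sum_{\xi_0}X_{\xi_0,v}$. By uniformity, $\mathbb E Y_v=\Pr[\psi(\xi,O')=v]$, so the distance equals $\frac12\sum_v\mathbb E|Y_v-\mathbb EY_v|$. The sum $\sum_v\mathrm{Cov}(X_{\xi_0,v},X_{\xi_1,v})$ is zero for an independent pair and at most one for any pair. Hence $\sum_v\mathrm{Var}\,Y_v\le\epsilon$, and the Cauchy--Schwarz inequality gives the bound.
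\end{proof}

The third lemma isolates the dependence of a run on $x_\cH$. Fix an adversary, $x_{\cB\cup\cT}$ and a user $i_0\notin\cB\cup\cP$, and let $\xi=U_{i_0}$. Call an attempt \emph{hidden} if its active set meets $\cH$, and \emph{exposed} otherwise. In a hidden attempt, let $j^*$ be the first active member of $\cH$. The federator's coins keep their distribution if it draws $\bm R_j,\bm R'_j$ for $j\ne j^*$, together with $\bm E_{j^*}$, $(\mu_\nu)$ and $\gamma$, uniformly and independently, and sets
\begin{equation}\label{eq:pivot}
\bm R_{j^*}=\bm K-\sum_{j\in\cA\setminus\{j^*\}}\bm R_j,\qquad \bm R'_{j^*}=\bm E_{j^*}-\gamma\bm R_{j^*}.
\end{equation}
For the analysis we draw all randomness in advance. Let $\omega$ consist of
\begin{itemize}[leftmargin=*]
\item the adversary's coins, and the keys and seeds of $\cB\cup\cT$;
\item the symbols drawn for $\bm U$ by users other than $i_0$, and $\bm\theta$;
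\item for each of the $n$ possible attempts, the uniform vectors and challenges just listed;
\item for each attempt, a separate copy of all its coins, lines included, to be used if it is exposed.
\end{itemize}
Outside $\omega$ there remain $\xi$, the keys and seeds of $\cH$, and one set of lines per attempt, to be used if it is hidden. Order these lines by attempt and then by use. For each of them, let $O_\lambda$ be the true value of the opening that $\lambda$ masks. If that opening is never begun, or the attempt is exposed, let $O_\lambda=\lambda(\zeta)$.

\begin{lem}\label{lem:run}
(i) Every message, except the keys and the vectors $\bm R_j,\bm R_j'$ sent to $\cH$, is determined by $\omega$, $\xi$, $(\bm u_i,\bm z_i)_{i\in\cH}$, the values $O_\lambda$ of the openings begun so far, and, once it is announced, $\bm\rho$. This dependence does not involve $x_\cH$.

(ii) The difference $O_\lambda-\lambda(\zeta)$ is determined by $\omega$, $\xi$, the inputs, keys and seeds of $\cH$, and the lines preceding $\lambda$.
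\end{lem}
\begin{proof}
For (i), use induction on the rounds. Forms, relayed symbols, complaints, votes, reports and the adversary's actions are computed from earlier messages and $\omega$. In an exposed attempt, $\bm K$ and all its shares are determined by $\omega$ and the active set. In a hidden attempt, all vectors $\bm E_j$ and the vectors dealt to users other than $j^*$ are in $\omega$. By \eqref{eq:pivot}, user $j^*$ broadcasts
\[
s_{j^*,\nu}=O_\lambda-\sum_{j\in\cA\setminus\{j^*\}}\ip{\bm c_\nu}{\bm R_j}
\]
in the opening masked by $\lambda$, and its symbol $s'_{j^*}$ is then fixed by \eqref{eq:check}.

For (ii), the difference is zero if the opening is not begun or the attempt is exposed. Otherwise it is the true value of a wire, whose form involves only the constant, the keys and the lines of earlier gates. The run so far determines both the case and the form, so (i) and induction apply. Neither part assumes that earlier shares were correct.
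\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Define the \emph{ideal run} by generating the messages as in Lemma~\ref{lem:run}(i), with all $\bm z_i$ for $i\in\cH$ and all $O_\lambda$ replaced by fresh uniform values. Let $Z$ be all randomness of the ideal run, including the keys and lines. It does not depend on $x_\cH$.

In either run, let $\cA$ be the active set of the successful attempt. For $i\in\cB$, let $\tilde x_i$ be its effective input if $i\in\cA$, and $0$ otherwise. This defines $y^*=f(\tilde x)$, and Lemma~\ref{lem:bc} gives $\cA\supseteq[n]\setminus(\cB\cup\cP)$.

\textit{Privacy against the users:} In the real run, fix $\omega$, $\xi$, the seeds and matrices of $\cH$, and the slopes of all lines. Each $\bm z_i$ with $i\in\cH$ is then $\bm r_i$ plus a constant. By Lemma~\ref{lem:run}(ii), each $O_\lambda$ is $\lambda(0)$ plus a function of $\bm r_\cH$ and the earlier constant terms. This triangular map is a bijection, so the $\bm z_i$ and $O_\lambda$ are uniform and independent. By Lemma~\ref{lem:run}(i), the adversary's view has exactly its distribution in the ideal run. This proves (a).

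\textit{Resilience:} Suppose that the shares of user $j$ in some attempt have errors $\beta_\nu$, not all zero. The errors are fixed before the $\mu_\nu$ are drawn, so $\sum_\nu\mu_\nu\beta_\nu=0$ with probability $1/Q$. Otherwise, exactly one value of $\gamma$ satisfies \eqref{eq:check}, and $\gamma$ is drawn after $s_j'$ is fixed. Call a run \emph{bad} if its successful attempt contains a wrong share. By a union bound over users and attempts,
\begin{equation}\label{eq:bad}
\Pr[\text{bad}]\le 2n^2/Q .
\end{equation}
In a real run that is not bad, the true values of the output wires equal $y^*$, and so $y=y^*$.

\textit{Privacy against the federator:} Fix $a\in[n]$. Let $\sigma_a=\sigma$ and $y_a^*=y^*$ if attempt $a$ is the successful one, and let $\sigma_a=\star$ and $y^*_a=0$ otherwise. Then $\sigma_a$ takes at most $N$ values. Among the lines outside $\omega$, let $\bm\rho$ now denote the slopes of the output lines of attempt $a$, and let $\Lambda$ be all lines preceding those output lines.

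The constant terms of these output lines are uniform and do not affect the run before their openings. We may therefore draw a uniform $\bm o\in\F^\ell$ in advance and take $\bm o+\zeta\bm\rho$ as their values $O_\lambda$. This preserves the distribution of both runs. When the real run makes these openings, the constant terms are $\bm o$ minus the true values of the output wires. Put
\[
\Theta_a=\big(\omega,\ \bm o,\ \bm\rho,\ \Lambda,\ (M_i,\bm r_i)_{i\in\cH},\ \sigma_a,\ y_a^*\big).
\]

If $\sigma_a\ne\star$ and the real run is not bad, then $V=\Psi_a(\Theta_a)$ for a function $\Psi_a$ that does not involve $x_\cH$. Indeed, if attempt $a$ is hidden, the final report is $\bm o$ and the missing constant terms are $\bm o-y^*$. If it is exposed, its lines are in $\omega$, and the report is $y^*$ plus their constant terms. The federator's other coins follow from $\Theta_a$ and \eqref{eq:pivot}, and its other received messages follow from $\sigma_a$. We compare the real and ideal distributions of $\Theta_a$ in two steps.

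First, we replace the values $O=(O_\lambda)_{\lambda\in\Lambda}$ by uniform ones. Condition on $\omega$, $\bm o$, $\bm\rho$, and the keys and seeds of $\cH$. This fixes all effective inputs, because they are broadcast before $\xi$ is drawn. Hence $y_a^*$ is a function of $\sigma_a$. By Lemma~\ref{lem:run}(i), $\sigma_a$ is a function of $(\xi,O)$; if an earlier attempt succeeds, then $\sigma_a=\star$ regardless of the slopes announced. The point $\zeta=\zeta(\xi)$ does not depend on $\Lambda$.

A random line takes independent uniform values at two distinct points. Applying Lemma~\ref{lem:run}(ii) line by line, we see that $O(\xi_0,\Lambda)$ is uniform, and that $(O(\xi_0,\Lambda),O(\xi_1,\Lambda))$ is jointly uniform whenever $\zeta(\xi_0)\ne\zeta(\xi_1)$. Let $\epsilon$ be the fraction of pairs with $\zeta(\xi_0)=\zeta(\xi_1)$. The vector $\bm U$ is fixed before $\bm\theta$ is announced and has $\xi$ as a coordinate. So distinct $\xi_0,\xi_1$ collide with probability $1/Q$ over $\bm\theta$, and $\mathbb E\epsilon\le2/Q$. By Lemma~\ref{lem:mask} and Jensen's inequality, this step changes the distribution of $\Theta_a$ by at most $\frac12\sqrt{2N/Q}$.

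Second, we replace $\bm z_i$ by a uniform vector, for one $i\in\cH$ at a time. After the first step, the key $(M_i,\bm r_i)$ affects $(\sigma_a,y_a^*)$ only through $\bm z_i$. Condition on all randomness except this key and $\bm u_i$. Then $(\sigma_a,y^*_a)$ is a function of $(\bm u_i,\bm z_i)$ with at most $2^\ell N$ values. The factor $2^\ell$ accounts for anything the Byzantine users encode in their own inputs.

For $\bm v\neq0$ the vector $M_i\bm v$ is uniform: in each row, the Toeplitz entry multiplying the first nonzero coordinate of $\bm v$ contributes to no earlier row. Hence the values \eqref{eq:enc} at distinct seeds are uniform and independent. Lemma~\ref{lem:mask}, applied to the seed and the key with $\epsilon=Q^{-\ell-1}$, bounds each replacement by $\frac12\sqrt{N/Q}$. We have now reached the ideal run, at a total distance of at most $\frac{n+2}{2}\sqrt{N/Q}$.

Let $\Phi(Z,y^*)=\Psi_a(\Theta_a)$, where $a$ is the successful attempt of the ideal run. All entries of this $\Theta_a$ other than $y^*$ are functions of $Z$. Split any event according to the successful attempt, and use \eqref{eq:bad} and \eqref{eq:Q}. The distance in (b) is then at most
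\[
\frac{2n^2}{Q}+\frac{n(n+2)}2\sqrt{\frac NQ}\le4n^2\sqrt{\frac NQ}\le2^{-\kappa}.
\]

\textit{Poisoning and dropouts:} If all users follow the protocol on arbitrary inputs until they drop out, there are no complaints and no wrong shares. The dropout pattern determines $\sigma$ and $\cA$, and $y$ is the correct aggregate over $\cA$. The view $V$ is then a function of $y$ and the federator's coins, which are independent of the inputs. This gives \eqref{eq:mi}.
\end{proof}

\begin{remark}
If the adversary can send $c$ further bits to the federator, we append them to $\sigma$, and the proof holds with $2^cN$ in place of $N$. Like the main theorem of \cite{byitfl}, Theorem~\ref{thm:main} concerns one iteration. Whatever Byzantine users convey about it in later iterations must be counted among these $c$ bits.
\end{remark}

\begin{proposition}\label{prop:cost}
Some prime with $\log Q=O(\kappa+n^2\log(\kappa S))$ satisfies \eqref{eq:Q}. Each user communicates $O((b+p+1)n^2S\log Q)$ field elements, and the federator at most $O(n)$ times that many.
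\end{proposition}
\begin{proof}
The length of $\bm K$ and the number of openings per attempt are $O(S\log Q)$. An opening takes at most $n$ broadcasts. A broadcast takes $O(n)$ rounds and $O(n)$ symbols per user, roll calls included. Lemma~\ref{lem:bc} bounds the number of attempts by $b+p+1$ and the number of repeated broadcasts and graph changes by $O(n^2)$. Input sharing, dealing, verification and the final report fit within the same bound. Every message of the federator is exchanged with some user, which gives its cost.

It follows that $\Gamma\le(S\log Q)^{O(1)}$. Thus \eqref{eq:Q} holds when $\log Q$ is a sufficiently large constant times $\kappa+n^2\log(\kappa S)$, and Bertrand's postulate supplies a prime of that size.
\end{proof}

For FLTrust the cost is therefore linear in $d$ up to logarithmic factors. We turn to lower bounds, which apply to all schemes at any cost. Both assume that $f$ is the rule \eqref{eq:fltrust}, that $h\ge0$, and that at least two distinct updates have positive score. This covers ReLU.

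\begin{thm}\label{thm:converse}
Let $b\ge1$ and $2\le n\le2b+p$, with $n$ even if $p=0$. Then no scheme is $\delta$-secure with $\delta<1/46$, even for $t=0$. In particular, this holds for $n=2b+p$.
\end{thm}
\begin{proof}
Take disjoint groups $\cG_1,\cG_2$ of $\min(b,\lfloor n/2\rfloor)$ users each. The at most $p$ other users hold $0$ and drop out at the start. Call $(\TS(\bm x),\TS(\bm x)\bm x)\in\mathbb R^{1+d}$ the \emph{contribution} of $\bm x$. The output of $f$ determines the sum of the contributions up to a positive factor.

Consider the run in which all users of $\cG_i$ hold a fixed input with contribution $c_i$ and follow the protocol, but no message passes between the groups. Let $P_{c_1,c_2}$ be the distribution of $V$. Either group can produce this run as a Byzantine attack, by ignoring the other group and sending it nothing. Definition~\ref{def} then assigns replacement inputs to that group, with a distribution that does not depend on the other group's inputs.

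We first restrict these replacements. Call a set $\cS$ of contributions \emph{$\eta$-stable} if, whenever either group attacks while holding some $c\in\cS$, all its replacement contributions lie in $\cS$ with probability at least $1-\eta$. The finite set $\cS_0$ of all contributions is $0$-stable.

\emph{Claim.} If $\cS$ is $\eta$-stable and a linear functional $\varphi$ satisfies $\max_\cS\varphi=-\min_\cS\varphi$, then the set of maximizers and the set of minimizers are both $(2\eta+2\delta)$-stable.

To see this, let $\cG_1$ hold a maximizer and $\cG_2$ a minimizer. Let $E$ be the event that the output corresponds to a sum with $\varphi\ge0$. Reading the run as an attack by $\cG_2$ gives $\Pr[E]\ge1-\eta-\delta$. Reading it as an attack by $\cG_1$, the ideal output then satisfies $E$ with probability at least $1-\eta-2\delta$. If it does, and if the replacements of $\cG_1$ lie in $\cS$, they must all be maximizers. Exchanging the groups, and replacing $\varphi$ by $-\varphi$, proves the claim.

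Pick a coordinate $j$ in which two updates of positive score differ, and let $\varphi(w,\bm s)=s_j-\tau w$. The quantity $\max_{\cS_0}\varphi+\min_{\cS_0}\varphi$ is continuous in $\tau$ and takes both signs, so we can choose $\tau$ to make it zero. By the choice of $j$, the maximum is then positive. The sets $\cS^+$ and $\cS^-$ of maximizers and minimizers are $2\delta$-stable, and $\varphi$ is a nonzero constant on each.

Take a linear functional that is injective on $\cS^+$, and add a multiple of $\varphi$ so that its maximum and minimum on $\cS^+$ sum to zero. The claim yields a $6\delta$-stable singleton $\{c^+\}\subseteq\cS^+$. In the same way we get $\{c^-\}\subseteq\cS^-$. These are the contributions of two distinct updates $\bm x^+,\bm x^-$ of positive score.

Let $c=c^+$. When one group attacks while holding $c$, with probability at least $1-6\delta$ the ideal output is $\bm x^+$ whether the other group holds $c$ or $0$. Therefore
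\[
\Delta(P_{c,c},P_{c,0})\le8\delta,\qquad\Delta(P_{c,c},P_{0,c})\le8\delta,
\]
and $P_{c,c}(y=\bm x^+)\ge1-7\delta$. Given the federator's messages, the two groups evolve independently. So $P_{c_1,c_2}(v)$ is the product of a function of $(c_1,v)$ and a function of $(c_2,v)$, and $P_{0,0}P_{c,c}=P_{c,0}P_{0,c}$ pointwise. Since $1-\alpha\beta\le(1-\alpha)^++(1-\beta)^+$ for $\alpha,\beta\ge0$, we obtain
\[
P_{c,c}-P_{0,0}\le(P_{c,c}-P_{c,0})^++(P_{c,c}-P_{0,c})^+ .
\]
Summing over the views with output $\bm x^+$ gives $P_{0,0}(y=\bm x^+)\ge1-23\delta$. The same bound holds for $\bm x^-$, so $2(1-23\delta)\le1$.
\end{proof}

Theorem~\ref{thm:converse} does not conflict with LoByITFL, whose trusted party correlates the two groups in advance. Finally, the error in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}\label{prop:zero}
If $b\ge1$ and $2\le n\le2b+t+p$, then no scheme is $0$-secure.
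\end{proposition}
\begin{proof}
Split the users into nonempty groups $\cG_1,\cG_2$ of sizes at most $b$ and $b+t$, and at most $p$ users who hold $0$ and drop out at the start. Let $\bm x$ have positive score. Consider runs without deviations in which each group holds a common input, and let $W$ be the transcript between the federator and $\cG_2$.

By (a) with $\cB\cup\cT=\cG_2$, the transcript $W$ has the same distribution for the group inputs $(0,0)$ and $(\bm x,0)$. By (b) with $\cB=\cT=\emptyset$, it has the same distribution for $(\bm x,0)$ and $(\bm x,\bm x)$, because both give the output $\bm x$. So there are two runs of positive probability with the same $W$, the first on $(0,0)$ and the second on $(\bm x,\bm x)$.

Now let $\cG_2$ hold $\bm x$, and let $\cG_1$ be Byzantine. It sends the federator its messages from the first run, and it sends $\cG_2$ its messages from the second. With positive probability, the federator draws its coins from the first run and $\cG_2$ draws its coins from the second. By induction on the rounds, both then see exactly those runs, and the federator outputs $\bot$. But scores are nonnegative and those of $\cG_2$ are positive, so no replacement inputs give $\bot$. This contradicts (b).
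\end{proof}

\section{Conclusion}
When the federator is curious but does not collude, IT privacy against colluding users requires no additional users. The threshold $2b+p+1$ suffices for every aggregation rule and every coalition size, and FLTrust cannot be computed securely with one user fewer. The result concerns feasibility, and reducing the field size and the number of rounds remains to be done. Proposition~\ref{prop:zero} shows that the failure probability and the leakage cannot both vanish at this threshold when $b,t\ge1$. We leave open whether the leakage alone can vanish for FLTrust under arbitrary deviations.

\end{document}
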